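# Ghost Cars in Private Traffic Monitoring: A Counterexample and a Short Proof for a Repaired Algorithm

Claude

*Autonomous unpublished manuscript*

**Keywords:** Differential Privacy, Traffic Monitoring, Correlated Noise

**Abstract:** Gelderie, Luff and Brodschelm proposed a hybrid algorithm that protects route counts with randomly moving "ghost cars". Their main theorem states that it provides ε differential privacy for routes of the maximal length T. We show that this statement is false: for every T ≥ 2 there are adjacent inputs with routes of length T for which no finite privacy parameter holds. We then change the rule that triggers the algorithm's fallback noise and prove, in a few lines, ε differential privacy for the changed algorithm and routes of all lengths. For the unchanged algorithm, we determine the exact additive error δ needed to hide the presence of a vehicle on a route of length T. With out-degree 3, T = 10 and the best-performing spawning parameter of the original simulation, δ is about 0.985.

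## 1 INTRODUCTION

A city that publishes how many vehicles are following each route must hide every vehicle in up to T successive counts. Independent noise achieves this at a scale proportional to T. The hybrid algorithm of (Gelderie et al., 2024), hereafter GLB, tries to do better. It sends ghost cars on random walks, each carrying one small noise value, and adds large independent noise only where no ghost is present. GLB Theorem 5 asserts ε differential privacy (DP) when the differing routes have length T.

**This theorem is false as stated, so we cannot give a simpler proof of it.** A ghost adds the same value to a route and to one of its extensions, and subtracting the two counts can remove the noise altogether. We prove the following instead.

- We give a counterexample that satisfies the theorem's hypothesis, for every T ≥ 2 (Theorem 1).
- We prove the theorem's conclusion, with the same ε and without the restriction on route length, for a repaired algorithm (Theorem 2). In its basic form, the repair changes only which counts receive the independent noise.
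- We give an (ε, δ) guarantee for the unrepaired algorithm on routes of length T, with optimal δ for the deletion of a vehicle (Theorem 3).

The proof of Theorem 2 writes a vehicle's contribution as one ghost's contribution plus single counts, and shifts the corresponding noise values. It needs neither convolutions of Laplace densities nor the distribution of the time at which the last ghost leaves a route. The repair has a price: we do not claim that it retains the noise savings simulated in GLB.

**Related Work** The Laplace mechanism is due to (Dwork et al., 2006), and DP under continual observation to (Dwork et al., 2010). The model, the ghost cars and the idea of absorbing a vehicle into a ghost's noise value come from GLB, who also suggest using ghosts of different lifetimes. We know of no earlier correction or alternative proof of their theorem.

Our proof technique is standard. Lemma 1 is an instance of randomness alignment (Zhang and Kifer, 2017; Ding et al., 2019), and it is also the argument behind the matrix mechanism (Li et al., 2010). Failures of published privacy claims have been documented for variants of the sparse vector technique (Lyu et al., 2017) and for a release of transport data (Culnane et al., 2017). Routes with a common start form a tree. For the accuracy of private counts on trees, see (Ghazi et al., 2022) and, for correlated Gaussian noise, (Lebeda et al., 2026).

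## 2 PRELIMINARIES

**Notation** A sequence $\rho$ has length $|\rho|$, entries $\rho_j$ and prefixes $\rho|_j$. Concatenation is written $\|$, and $e_c$ is the unit vector of coordinate $c$. The distribution $\mathsf{Lap}(b)$ has density $(2b)^{-1}e^{-|x|/b}$. Numbers preceded by "GLB" refer to the full version of that paper.

**Differential Privacy** An algorithm $\mathcal A$ provides $(\varepsilon,\delta)$ DP if

$$\Pr[\mathcal A(s)\in S]\le e^{\varepsilon}\Pr[\mathcal A(s')\in S]+\delta$$

for all adjacent inputs $s,s'$ and all measurable sets $S$. The case $\delta=0$ is called $\varepsilon$ DP.

Every algorithm below first draws a *schedule* $\omega$ from a countable set, independently of the input. The schedule fixes finitely many vectors $a_i$ and scales $b_i>0$. The output is

$$\mathcal A(s)=f(s)+Z,\qquad Z=\sum_i\mu_i a_i,$$

where $f$ is the true statistic and, given $\omega$, the $\mu_i\sim\mathsf{Lap}(b_i)$ are independent. A vector $x$ *costs at most* $C$ under $\omega$ if $x=\sum_i c_ia_i$ for some coefficients with $\sum_i|c_i|/b_i\le C$. If $x$ and $x'$ cost at most $C$ and $C'$, then $x-x'$ costs at most $C+C'$.

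**Lemma 1.** *If $f(s)-f(s')$ costs at most $C$ under $\omega$, then for all measurable $S$,*

$$\Pr[\mathcal A(s)\in S\mid\omega]\le e^{C}\Pr[\mathcal A(s')\in S\mid\omega].$$

*Proof.* We have $\mathcal A(s)=f(s')+\sum_i(\mu_i+c_i)a_i$. By the triangle inequality, the joint density of $(\mu_i+c_i)_i$ is at most $\exp(\sum_i|c_i|/b_i)$ times that of $(\mu_i)_i$. Integrate over $\{y: f(s')+\sum_i y_ia_i\in S\}$. □

**Lemma 2.** *If $D$ is a fixed linear form and $x\ne0$, then $\Pr[D(Z)=x]=0$.*

*Proof.* Given $\omega$, the sum $D(Z)=\sum_iD(a_i)\mu_i$ is either identically zero or has a density. □

## 3 PROBLEM STATEMENT AND ARCHITECTURE

The city is a finite directed graph in which every vertex $v$ has out-degree $\deg(v)\ge1$. A *route* is a walk with between $1$ and $T$ vertices. Over a horizon of $L\ge T$ time steps, the curator publishes one number for each *cell* $(t,r)$, where $1\le t\le L$ and $r$ is a route.

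A *trip* $\gamma=(t,\rho)$ starts at time $t$ and follows the route $\rho$. It occupies the cells

$$\gamma_j=(t+j-1,\ \rho|_j),\qquad 1\le j\le|\rho|,$$

and *ends* in the last of them. We put $\gamma|_k=(t,\rho|_k)$ and $\chi(\gamma)=\sum_j e_{\gamma_j}$, omitting cells after time $L$. An empty or absent trip has $\chi=0$. A cell determines both a starting time and the route driven so far, so:

$$\text{every trip that occupies }\gamma_k\text{ begins with }\gamma|_k. \tag{1}$$

As in GLB, tracking has no gaps and IDs are not reused. An input $s$ thus assigns a trip within the horizon to each of finitely many IDs, and $f(s)$ is the sum of their vectors $\chi$.

Two inputs are *adjacent* (GLB Definition 3) if one is obtained from the other by overwriting the location of a single ID, at some set of times, with a fixed vertex or with "absent". Our privacy proofs use only the consequence

$$f(s)-f(s')=\chi(\gamma)-\chi(\gamma'), \tag{2}$$

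where $\gamma$ and $\gamma'$ are the possibly absent trips of that ID.

Fix $\varepsilon>0$ and $0<p<1$. GLB Algorithm 5, which we call $\mathcal H$, adds the following noise to $f(s)$.

> **Algorithm $\mathcal H$**
> 1. At each time and vertex, spawn $n\ge0$ ghosts with probability $(1-p)p^n$.
> 2. Each ghost drives a route of length $T$, choosing uniform out-neighbors. It draws one value from $\mathsf{Lap}(2/\varepsilon)$ and adds it to every cell it occupies.
> 3. Each cell that **no ghost occupies** receives *fallback* noise $\mathsf{Lap}(2T/\varepsilon)$.

All draws are independent, and the schedule is the list of the ghosts' trips. A ghost spawned at $\rho_1$ drives a given route $\rho$ of length $T$ with probability

$$q_\rho=\prod_{j=1}^{T-1}\frac1{\deg(\rho_j)}.$$

The listing in GLB omits an argument in line 10, which we read as the extended route, in agreement with their text. Its counter also permits one move beyond length $T$, which affects no published cell.

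## 4 DIFFERENTIAL PRIVACY IN TRAFFIC MONITORING

### 4.1 The Hybrid Approach – A Counterexample

Let $T\ge2$. Let $w$ be a route of length $T-1$ whose last vertex has two distinct out-neighbors $v$ and $v'$. Such a route exists, for instance, in the complete directed graph on three vertices.

Let $s$ consist of one vehicle with trip $(1,w\|v)$, and let $s'$ consist of the same vehicle with trip $(1,w\|v')$. These inputs are adjacent, since only the location at time $T$ is overwritten. Both routes have length $T$.

**Theorem 1.** *For these inputs and all $\varepsilon>0$ and $0<p<1$, there is a set $S$ with $\Pr[\mathcal H(s)\in S]>0$ and $\Pr[\mathcal H(s')\in S]=0$. In particular, GLB Theorem 5 is false.*

*Proof.* Put $D(z)=z_{(T-1,\,w)}-z_{(T,\,w\|v)}$ and $S=\{z:D(z)=0\}$. Then $D(f(s))=0$ and $D(f(s'))=1$.

With probability $(1-p)\,p\,q_{w\|v}>0$, exactly one ghost is spawned at $w_1$ at time $1$, and it drives $w\|v$. Its value is then the only noise in either cell, so $\mathcal H(s)\in S$.

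In contrast, $\mathcal H(s')\in S$ requires $D(Z)=-1$, which has probability zero by Lemma 2. □

*Remark 1.* The argument does not use the noise scales, so increasing them does not help. The proof in GLB treats $f(s)-f(s')$ as constant along the vehicle's route, which fails when the two trips share an initial part, as they do here. It also discards the cells off the two routes because each has the same distribution under both inputs. Those cells, however, share noise with the cells that are kept. Theorem 3(b) exploits this second gap.

### 4.2 The Hybrid Approach – A Repair

The value of a ghost can absorb a vehicle's contribution along the ghost's entire trip, but not along a proper prefix of it. A ghost should therefore suppress the fallback only in its last cell. Fix any distribution $\pi$ on $\{1,\dots,T\}$.

> **Algorithm $\mathcal H^*$**
> 1. Spawn ghosts as in $\mathcal H$. Each draws a lifetime $\ell\sim\pi$.
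> 2. Each ghost drives a route of length $\ell$, choosing uniform out-neighbors. It draws one value from $\mathsf{Lap}(2T/(\ell\varepsilon))$ and adds it to every cell it occupies.
> 3. Each cell in which **no ghost ends** receives fallback noise $\mathsf{Lap}(2T/\varepsilon)$.

If $\pi$ is concentrated on $T$, the ghosts and all noise scales are those of $\mathcal H$, and only the condition in step 3 differs.

**Theorem 2.** *For every graph and every $T$, $p$ and $\pi$, algorithm $\mathcal H^*$ provides $\varepsilon$ DP. The routes in which the adjacent inputs differ may have any length up to $T$.*

*Proof.* Fix a schedule and a vehicle's trip $\gamma$, of length $m\le T$. Let $\gamma_k$ be the last cell of $\gamma$ in which a ghost ends, with $k=0$ if there is none. By (1), that ghost's trip is $\gamma|_k$. The cells $\gamma_{k+1},\dots,\gamma_m$ all receive fallback noise. Hence

$$\chi(\gamma)=\chi(\gamma|_k)+\sum_{j=k+1}^{m}e_{\gamma_j}
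\quad\text{costs at most}\quad
\frac{k\varepsilon}{2T}+(m-k)\frac{\varepsilon}{2T}\le\frac\varepsilon2 .$$

By (2), $f(s)-f(s')$ costs at most $\varepsilon$. Apply Lemma 1 and average over the schedule. □

*Remark 2.* The privacy claims of GLB Theorems 2 and 3 follow in the same way. GLB Algorithm 3 is the case without ghosts, so $k=0$ above. GLB Algorithm 4, as described in their text, sends a ghost of scale $2/\varepsilon$ along every trip, so each $\chi(\gamma)$ costs at most $\varepsilon/2$.

### 4.3 The Guarantee Without the Repair

We return to $\mathcal H$. Call a schedule *bad* for a trip $(t,\rho)$ of length $T$ if at least one ghost is spawned at $\rho_1$ at time $t$, but none of these ghosts drives all of $\rho$. This has probability

$$\delta_\rho=\sum_{n\ge1}(1-p)p^n(1-q_\rho)^n=\frac{p(1-p)(1-q_\rho)}{1-p+pq_\rho}.$$

For an absent trip, no schedule is bad and we set $\delta_\rho=0$.

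**Theorem 3.** *Let $s,s'$ be adjacent, and let the routes $\rho,\rho'$ of the differing ID each have length $T$ or be absent.*

*(a) For all measurable $S$,*

$$\Pr[\mathcal H(s)\in S]\le e^\varepsilon\Pr[\mathcal H(s')\in S]+\delta_\rho+\delta_{\rho'}.$$

*(b) If $\rho$ is present and $\rho'$ is absent, there is a set $S$ with $\Pr[\mathcal H(s)\in S]\ge\delta_\rho$ and $\Pr[\mathcal H(s')\in S]=0$.*

Thus $\delta_\rho$ is the least additive error for the deletion of a vehicle, even if $e^\varepsilon$ is replaced by a larger constant.

*Proof.* (a) Suppose that the schedule is not bad for a trip $\gamma$ of length $T$. Then either a ghost has trip $\gamma$, or no ghost is spawned in $\gamma_1$. In the second case, all $T$ cells of $\gamma$ receive fallback noise by (1). In both cases $\chi(\gamma)$ costs at most $\varepsilon/2$. By (2), Lemma 1 applies with $C=\varepsilon$ outside a set of schedules of probability at most $\delta_\rho+\delta_{\rho'}$. Averaging gives the claim.

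(b) Let $\gamma=(t,\rho)$ be the deleted trip. For $1\le k<T$ and a set $K$ of cells of the form $(t+k,\ \rho|_k\|v)$, put

$$D_{k,K}(z)=z_{\gamma_k}-\sum_{c\in K}z_c .$$

Let $S$ be the set of all $z$ such that $D_{k,K}(z-f(s'))=1$ for at least one of these finitely many pairs $(k,K)$. Since $\mathcal H(s')-f(s')=Z$, Lemma 2 gives $\Pr[\mathcal H(s')\in S]=0$.

On input $s$ we have $\mathcal H(s)-f(s')=\chi(\gamma)+Z$. Suppose that the schedule is bad for $\gamma$, and let $\gamma_k$ be the last cell of $\gamma$ that a ghost occupies. Then $1\le k<T$. Let $K$ be the set of cells into which the ghosts in $\gamma_k$ move next.

Each of these ghosts enters exactly one cell of $K$, and by (1) no other ghost enters any of them. Neither $\gamma_k$ nor any cell of $K$ receives fallback noise. Hence $D_{k,K}(Z)=0$. Since $\gamma_{k+1}\notin K$, we also have $D_{k,K}(\chi(\gamma))=1$. So $\mathcal H(s)\in S$ under every bad schedule. □

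*Remark 3.* We have $\delta_\rho=0$ exactly when $q_\rho=1$. GLB Theorem 5, whose proof includes deletions, therefore holds precisely for those graphs in which no route of length $T$ meets a vertex of out-degree at least two before its last position.

## 5 COMPARISON OF APPROACHES

### 5.1 Noise

The simulation in GLB uses out-degree $3$ and $T=10$, so $q_\rho=3^{-9}$. Theorem 3 gives $\delta_\rho\approx0.600$ for $p=0.6$. For $p=0.99$, where the simulated noise is lowest, it gives $\delta_\rho\approx0.985$. With that probability, an observer who knows the other trips can confirm a vehicle's presence, by a test that almost surely has no false positives.

The simulated savings should not be attributed to $\mathcal H^*$. Let $\sigma^2$ be the variance of the fallback noise. A ghost that completes a trip of length $\ell$ adds variance $\sigma^2/\ell^2$ to each of $\ell$ cells, and it saves $\sigma^2$ in its last cell unless another ghost also ends there. The total variance can therefore fall while individual counts become noisier. If all lifetimes equal $T$, only counts of routes of length $T$ can benefit.

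Savings along a whole route are still possible under the hypothesis of GLB Theorem 5, using a fixed schedule. Let $T$ be even. For every cell $(t,r)$ with $|r|$ odd and every extension $r\|v$, draw one value from $\mathsf{Lap}(T/\varepsilon)$. Add it to $(t,r)$ and, if $t<L$, to $(t+1,r\|v)$. Add no other noise.

**Proposition 1.** *For even $T$, this algorithm provides $\varepsilon$ DP for adjacent inputs whose differing routes have length $T$ or are absent. If all out-degrees are $3$, its expected absolute noise, averaged over the cells of a trip of length $T$, is $23T/(16\varepsilon)$.*

*Proof.* For a trip of length $T$, the vector $\chi(\gamma)$ is the sum of the $T/2$ noise vectors $e_{\gamma_{2j-1}}+e_{\gamma_{2j}}$. It therefore costs at most $\varepsilon/2$, and privacy follows from (2) and Lemma 1.

Half of the trip's cells receive one noise value, and the other half receive three. A $\mathsf{Lap}(1)$ variable has absolute mean $1$. A sum of three independent ones has density $(x^2+3|x|+3)e^{-|x|}/16$ and hence absolute mean $15/8$. The average is $\frac12\left(1+\frac{15}8\right)T/\varepsilon$. □

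For $T=10$ and $\varepsilon=0.1$ this equals $143.75$. Independent noise gives $200$, and the lowest average reported for $\mathcal H$ at this $\varepsilon$ in GLB Table 1 is $149.67$.

### 5.2 Computational Complexity

**Centralized** Algorithm $\mathcal H^*$ spawns as many ghosts as $\mathcal H$, keeps none of them longer, and uses the same loop over all routes for the fallback. Its only new step is drawing a lifetime for each ghost. The algorithm of Proposition 1 draws at most one noise value per route and time step.

**Distributed** Tracking points can spawn and forward the ghosts of $\mathcal H^*$ just as those of $\mathcal H$, flagging the last hop of each. The algorithm of Proposition 1 enumerates all routes and is intended to run at the curator. As in GLB, all guarantees concern the published counts and not the internal messages.

## 6 CONCLUSION

The hybrid algorithm of GLB is not ε differentially private in general, because ghost noise can cancel between a route and its extensions. For the deletion of a vehicle on a route of length $T$, the additive error is exactly the probability that ghosts start on the route and all leave it early. Letting a ghost replace the fallback only where it ends restores ε DP for all route lengths, and the proof reduces to one decomposition of the vehicle's trip. We leave open whether a scheme based on local random walks can provide ε DP while matching the noise simulated in GLB.
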